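# On the Universal Form of Truthful Aggregation in Large Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model merges the opinions of its components into one distribution over tokens. This paper determines which merging rules can be made truthful. We read logits as valuations, allow arbitrary transfers, and assume no optimality, symmetry or continuity. We then prove a Representation Theorem: every truthful rule is a limit of *signed mixtures of products of experts*. This is a counterpart for lotteries of Roberts' theorem on deterministic mechanisms. It survives approximate truthfulness, with an error that depends on the vocabulary size only through its logarithm.

The signs cannot be removed. With $n\ge2$ components and $k\ge3$ tokens, truthful rules are as numerous as functions of $n+k-2$ variables. Lotteries over the classical truthful mechanisms reach at most $\max(n,k-1)$ variables. Finally, we classify the truthful rules whose transfers can sum to zero. They are generated by rules that ignore a component and by votes at posted prices.

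## 1. Introduction

Karpowicz (2025) describes inference as an auction in which attention heads and other components bid for the answer. He argues that truthful bidding conflicts with a balanced account of contributions, and he does so in three settings: an efficient auction, a mixture of forecasts, and a sum of logits. Each argument fixes a rule of aggregation, and two also fix the accounting. Whether one object underlies the three settings is left open.

Behind that question is a larger one. An obstruction for three rules leaves room for a fourth. To know what aggregation can achieve, we need to know **all the truthful rules**.

For deterministic rules the answer is classical. If at least three outcomes occur, a truthful rule maximizes a weighted sum of the reports plus a bias (Roberts, 1979). A language model returns a lottery, and for lotteries the problem has remained open (Nehama, 2019; Nath and Sandholm, 2019). We show that the output layer of the model supplies the missing building block. Softmax applied to a weighted sum of logits generates every truthful rule.

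#### Terminology Note

*Truthful* means that honest reporting is a dominant strategy when utility is averaged over the sampled token. It does not mean that the token is factually correct. The theorems apply to any agents choosing among any finite set of alternatives.

### 1.1 An Example

Two components report logits $\theta_1,\theta_2$ for the tokens *1887*, *1888* and *1889* after the prompt

> *"The Eiffel Tower opened in"*

Write $\sigma$ for softmax and compare four rules.

**Product**: $\sigma(\theta_1+\theta_2)$ is the transformer's rule. Suitable transfers make it truthful.

**Mixture**: $\frac12\sigma(\theta_1)+\frac12\sigma(\theta_2)$ is an average of two truthful rules, so it is truthful too.

**Contrast**: $\sigma(\theta_1)+\sigma(\theta_2)-\sigma(\frac12\theta_1+\frac12\theta_2)$ has a negative coefficient. It is nevertheless a truthful lottery when the logits are small.

**Confidence gating**: the component holding the largest logit chooses the token. Let $\theta_2=(-2,-2,4)$. The report $\theta_1=(5,-8,3)$ yields *1887*, while $\theta_1=(3,1,-4)$ yields *1889*. Honesty requires the price of *1887* relative to *1889* to be at most $2$ and at least $7$. No transfers achieve that.

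The first three rules are linear combinations of products of experts with constant coefficients. We will see that this pattern is forced.

### 1.2 The Main Result

**Theorem (Representation Theorem, stated informally).** *Every truthful aggregation rule is a limit of signed mixtures of products of experts, and every nearly truthful rule is near such a mixture. Ordinary lotteries over the classical mechanisms do not suffice. A truthful rule can balance its account exactly when it is generated by products that omit a component and by votes at posted prices.*

Two qualifications fix the scope. The representation involves a limit, as it must for discontinuous rules. Its coefficients are also subject to inequalities, because probabilities must be nonnegative and must respond monotonically to reports. Section 6 proves that we cannot replace these inequalities by positivity of the coefficients.

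### 1.3 Paper Organization

Section 2 reviews earlier work and Section 3 lists the contributions. Section 4 sets up the model. Section 5 proves the representation for exact and approximate truthfulness. Section 6 shows why negative coefficients appear, and Section 7 treats conservation. Sections 8 and 9 discuss the results.

## 2. Related Work

### 2.1 Characterizations of Truthfulness

Roberts' theorem has been extended to restricted domains by Carbajal et al. (2013) and beyond quasi-linear utility by Nehama (2019). Both works concern deterministic rules. Without money, Gibbard (1977) showed that strategy-proof ordinal lotteries are mixtures of rules that depend on one voter or choose between two outcomes.

The natural analogue with money would use affine maximizers over lotteries (Dobzinski and Dughmi, 2009) together with two-outcome rules. We refute this analogue and prove a signed version of it.

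The description of a single agent's incentives by convex potentials is standard (Rochet, 1987; Archer and Kleinberg, 2008). Our subject is the effect of imposing it on all agents at once. Our stability theorem is in the spirit of the quantitative Gibbard–Satterthwaite theorems (Friedgut et al., 2011; Mossel and Rácz, 2015). It measures manipulation by expected regret, as in Dütting et al. (2019).

### 2.2 Products and Mixtures of Experts

Products of experts are due to Hinton (2002). Huang and Kannan (2012) showed that softmax of total welfare is truthful and computed its transfers. Positive mixtures of such products are random coefficients logit models, which Sandomirskiy et al. (2023) characterize by a separability axiom. Allen and Rehbeck (2020) use the symmetry of mixed derivatives to identify a mixture that is assumed to exist. We derive the mixture from incentives.

### 2.3 Budget Balance

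The conflict between efficiency and balance goes back to Green and Laffont (1979), and its differential form to Laffont and Maskin (1980). Guo (2026) shows that efficient binary decisions can be balanced approximately when there are many agents.

Two results on exact balance are closest to ours. Hagerty and Rogerson (1987) obtain random posted prices in bilateral trade under regularity conditions. Nath and Sandholm (2019) prove that deterministic neutral mechanisms must ignore an agent. Section 7 shows that these two devices generate all the randomized solutions, for any numbers of agents and alternatives.

### 2.4 Analytic Tools

Our differential equations are a vector form of those that John (1938) found for line integrals. Signed weights play a similar role in the solution of Hilbert's fourth problem (Pogorelov, 1979).

We borrow the extraction of polynomials from an activation function (see Pinkus, 1999), the spectrum of star transpositions (Flatto et al., 1985), and the semigroup bound on Hermite tails (Ledoux, 1994; Klivans et al., 2008). The counting arguments use metric entropy (Kolmogorov and Tikhomirov, 1959) and Maurey's sampling method (Pisier, 1981; Carl et al., 1999).

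## 3. Main Contributions

**A representation of all truthful rules**: Theorem 5 characterizes them with no further axiom. Corollary 6 expresses their transfers through the log-partition function.

**Stability**: Theorem 8 shows that expected regret $\varepsilon$ places a rule within mean squared distance $46\,n(\log k)^{5/12}\varepsilon^{1/6}$ of the signed mixtures.

**The size of the design space**: Theorem 9 finds its metric order, $n+k-2$. It also rules out a positive representation by any family with finitely many Lipschitz parameters ranging over a bounded set.

**Conservation without a prescribed account**: Theorem 10 classifies the rules that can balance. Theorem 11 gives an impossibility that needs no optimality assumption.

## 4. Theoretical Framework

### 4.1 Reports and Rules

There are $n\ge2$ components and $k\ge2$ tokens. Adding a constant to a vector of logits changes no preference, so reports lie in
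$$H=\Big\{x\in\mathbb R^k:\sum_a x_a=0\Big\},\qquad d=\dim H=k-1 .$$
A *rule* is a Lebesgue measurable map $\Pi$ from $H^n$ to the lotteries over tokens. With $u$ the uniform lottery, its *field* is $f=\Pi-u$. Thus $f\in H$ and $|f|\le1$.

We write $\bar e_a=e_a-u$ and $w\cdot\theta=\sum_iw_i\theta_i$. The Jacobian of $f$ in $\theta_i$ is $D_if$, and $\partial_{il}$ differentiates $\theta_i$ along the $l$-th vector of an orthonormal basis of $H$. Expectations and $\|\cdot\|$ refer to the standard Gaussian measure $\gamma$ and to $L^2(\gamma)$. Unspecified positive constants $c,C$ depend only on $n$ and $k$.

**Property 1 (Truthfulness).** A rule is *truthful* if there are transfers $p_i$ such that, for all $i,\theta,\theta_i'$,
$$\langle\theta_i,\Pi(\theta_i',\theta_{-i})\rangle-p_i(\theta_i',\theta_{-i})\le\langle\theta_i,\Pi(\theta)\rangle-p_i(\theta).\tag{1}$$
It is *$\varepsilon$-truthful* if (1) holds after adding to the right side a measurable $r_i(\theta)\in[0,\infty)$ with $\mathbb E r_i\le\varepsilon$. A map is truthful *on* $B_R=\{\theta:\max_i|\theta_i|\le R\}$ if it is lottery-valued there and (1) holds for reports of norm at most $R$.

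**Property 2 (Conservation).** The transfers in (1) satisfy $\sum_ip_i(\theta)=0$ at every profile.

**Property 3 (Responsiveness).** A rule is *$\delta$-responsive* for token $a$ if each component can affirm or veto that token, up to error $\delta$. That is, for all $i$ and $\theta$,
$$\liminf_{t\to\infty}\Pi_a(\theta_i+t\bar e_a,\theta_{-i})\ge1-\delta,\qquad \limsup_{t\to\infty}\Pi_a(\theta_i-t\bar e_a,\theta_{-i})\le\delta .$$

### 4.2 Products and Signed Mixtures

Let $L(z)=\log\sum_ae^{z_a}$ on $H$, so that $\nabla L=\sigma-u$.

**Definition (Products and Signed Mixtures).** A *product of experts* is a rule $\sigma(b+w\cdot\theta)$ with $b\in H$ and $w\in[0,\infty)^n$. A *signed mixture* is a finite linear combination of products whose coefficients sum to one.

The uniform rule is a product with zero field. The fields of signed mixtures therefore form the linear span of the fields $\nabla L(b+w\cdot\theta)$.

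### 4.3 Truthfulness in Differential Form

**Lemma 1.** *Let $\Pi$ be truthful and put $U_i=\langle\theta_i,f\rangle-p_i$.*

1. *For fixed $\theta_{-i}$, the function $U_i$ is convex and 1-Lipschitz, with gradient $f$ almost everywhere. Hence $D_if$ is symmetric and positive semidefinite as a distribution, and $p_i$ is unique up to a function of $\theta_{-i}$.*
2. *The total variation of $f$ on any unit cube is at most $C$.*

*Conversely, suppose a smooth lottery-valued map on $B_R$ or $H^n$ has all $D_if$ symmetric and positive semidefinite. Then it is truthful there, with $|p_i|\le2|\theta_i|$.*

*Proof.* By (1), $U_i$ is a supremum of affine functions with slopes of norm at most one, and $f$ is a subgradient. This and Fubini's theorem give part 1.

A positive semidefinite matrix of distributions is a measure dominated by its trace. For a bump $\psi\ge0$ equal to one on the cube, $\int\psi\operatorname{tr}D_if=-\int\langle\nabla_i\psi,f\rangle\le C$. This gives part 2.

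For the converse, $f$ is the gradient in $\theta_i$ of a convex function $U_i$ with $U_i(0,\theta_{-i})=0$. Take $p_i=\langle\theta_i,f\rangle-U_i$. ∎

Let $\mathcal G$ be the closed subspace of $L^2(\gamma;H)$ in which every $D_if$ is symmetric as a distribution. It contains the field of every truthful rule and of every signed mixture.

## 5. The Representation Theorem

A derivative of the rule has one token index for the output and one for each differentiation. The incentives of component $i$ let us exchange the output index with any index belonging to $i$. Since all components share the output, these exchanges generate every permutation. We first use this fact exactly and then quantitatively.

### 5.1 Proof I: Exact Truthfulness

The next three lemmas also hold for $n=1$. Let $\mathcal P_m$ be the space of polynomial fields in $\mathcal G$ of degree at most $m$.

**Lemma 2 (Polynomial Fields).** *The coefficient tensor of a homogeneous field of degree $j$ in $\mathcal G$ belongs to $\operatorname{Sym}^j(\mathbb R^n)\otimes\operatorname{Sym}^{j+1}(H)$. Consequently $\dim\mathcal P_m\le Cm^{n+k-2}$ for $m\ge1$.*

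*Proof.* The coefficients are $\partial_{i_1l_1}\cdots\partial_{i_jl_j}f_{l_0}$. Symmetry of $D_{i_s}f$ lets us exchange $l_0$ and $l_s$, so they are symmetric in $l_0,\dots,l_j$. They are also invariant under permutations of the pairs $(i_s,l_s)$. Hence they are symmetric in $i_1,\dots,i_j$.

The homogeneous parts of a member of $\mathcal P_m$ lie in $\mathcal G$. The dimension is therefore at most
$$\sum_{j\le m}\binom{n+j-1}{j}\binom{d+j}{j+1}\le Cm^{n+d-1}.\qquad∎$$

**Lemma 3 (Products Generate Polynomials).** *Every member of $\mathcal P_m$ is a limit of fields of signed mixtures, both in $L^2(\gamma)$ and in $C^1$ on bounded sets.*

*Proof.* We first show that the tensors $\nabla^{j+1}L(b)$, $b\in H$, span $\operatorname{Sym}^{j+1}(H)$. Otherwise $q(\partial)L=0$ for a nonzero homogeneous polynomial $q$ of degree $j+1$. Use the coordinates $x_a=z_a-z_k$ for $a<k$. Where $\sum_{a<k}e^{x_a}<1$, the function $L$ is a linear term plus
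$$\sum_{\beta\in\mathbb N^d\setminus\{0\}}\frac{(-1)^{|\beta|-1}(|\beta|-1)!}{\beta!}\,e^{\beta\cdot x}.$$
No coefficient vanishes. Thus $q(\beta)=0$ for every $\beta\ne0$ in $\mathbb N^d$, which forces $q=0$.

The degree-$m$ Taylor polynomial at zero of $\nabla L(b+t\,w\cdot\theta)$ lies in $\mathcal P_m$. Its part of degree $j$ has coefficient tensor $t^jw^{\otimes j}\otimes\nabla^{j+1}L(b)$. Varying $t\ge0$ separates the degrees, and the tensors $w^{\otimes j}$ with $w\ge0$ span $\operatorname{Sym}^j(\mathbb R^n)$. By Lemma 2, these Taylor polynomials span $\mathcal P_m$.

Now let $g\in\mathcal P_m$ be homogeneous of degree $j$. Choose the field $h$ of a signed mixture whose degree-$m$ Taylor polynomial is $g$. All derivatives of $h$ are bounded, so
$$|t^{-j}h(t\theta)-g(\theta)|\le C_h\,t^{m+1-j}|\theta|^{m+1}.$$
The first derivatives obey the same bound with $|\theta|^m$. Let $t\downarrow0$. ∎

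We next recall the Hermite expansion. Let $\varphi$ be the Gaussian density on $H^n$. For $f\in L^2(\gamma;H)$ and $\mathbf m\in\mathbb N^n$, put
$$T_{\mathbf m}=(-1)^{|\mathbf m|}\int f\otimes D_1^{m_1}\cdots D_n^{m_n}\varphi\;d\theta\ \in H^{\otimes(|\mathbf m|+1)}.$$
Slot $0$ of this tensor is the output, and a block of $m_i$ slots belongs to component $i$. There is an orthogonal decomposition $f=\sum f_{\mathbf m}$ into polynomials. Each $f_{\mathbf m}$ depends linearly on $T_{\mathbf m}$, and $\|f_{\mathbf m}\|^2=|T_{\mathbf m}|^2/\mathbf m!$. For a unit vector $\xi$, the tensor $\xi^{\otimes(|\mathbf m|+1)}$ corresponds to
$$\xi\prod_i\frac{\mathrm{He}_{m_i}(\langle\xi,\theta_i\rangle)}{m_i!}.\tag{2}$$

**Lemma 4 (Linear Structure).** *For $f\in L^2(\gamma;H)$, the following are equivalent:*

1. *$f\in\mathcal G$;*
2. *every $T_{\mathbf m}$ is fully symmetric;*
3. *$f$ is an $L^2(\gamma)$ limit of fields of signed mixtures.*

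*Proof.* Assume 1 and test the symmetry of $D_if$ against derivatives of $\varphi$. A cutoff justifies this, because $f\varphi$ times any polynomial is integrable. We find that $T_{\mathbf m}$ is unchanged when slot $0$ is exchanged with any other slot. This gives 2.

Symmetric tensors are spanned by tensor powers. Under 2, each $f_{\mathbf m}$ is therefore a combination of the fields (2), which are polynomials in $\mathcal G$. Lemma 3 gives 3. Finally, 3 implies 1 because $\mathcal G$ is closed. ∎

**Theorem 5 (Representation).** *A rule $\Pi$ agrees almost everywhere with a truthful rule if and only if there are signed mixtures $\Pi^{(R)}$, $R=1,2,\dots$, such that $\Pi^{(R)}$ is truthful on $B_R$ and $\Pi^{(R)}\to\Pi$ almost everywhere.*

*Moreover, a truthful rule is determined almost everywhere by the scalar function*
$$\Psi(\alpha,z)=\mathbb E\,\big\langle z,\Pi(\alpha_1z+Z_1,\dots,\alpha_nz+Z_n)\big\rangle,\qquad \alpha\in\mathbb R^n,\ z\in H,\ Z\sim\gamma .$$

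*Proof.* Write $\Pi^s(\theta)=\mathbb E\,\Pi(\theta+sZ)$. This function is entire, and it tends to $\Pi$ almost everywhere as $s\downarrow0$.

Suppose $\Pi$ is truthful. Each $D_i\Pi^s$ is then symmetric and positive semidefinite. The Taylor polynomials of $\Pi^s-u$ lie in $\mathcal G$ and converge in $C^1(B_R)$. By Lemma 3, signed mixtures approximate
$$(1-s)\Pi^s+s\,\sigma(\theta_1+\dots+\theta_n)$$
in $C^1(B_R)$. On $B_R$, the entries of this map and the eigenvalues of its Jacobians on $H$ are bounded away from zero. Every signed mixture has symmetric Jacobians. By Lemma 1, a sufficiently close one is truthful on $B_R$. Take $s=1/R$ and approximation error at most $1/R$.

Conversely, suppose such a sequence exists. Bounded convergence on compact sets shows that each $D_i\Pi$ is symmetric and positive semidefinite. So $\Pi^s$ is truthful, with $|p_i^s|\le2|\theta_i|$. Take pointwise limits of $\Pi^{1/j}$ and $p^{1/j}$ along a free ultrafilter. They satisfy (1) everywhere, and the limiting rule equals $\Pi$ almost everywhere.

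For the last statement, the derivatives at zero of $\mathbb E f(\theta+Z)$ are the tensors $T_{\mathbf m}$. Hence
$$\Psi(\alpha,z)=\sum_{\mathbf m}\frac{\alpha^{\mathbf m}}{\mathbf m!}\,T_{\mathbf m}[z,\dots,z].$$
The tensors are symmetric by Lemma 4, so polarization recovers them from $\Psi$. ∎

The profiles in $\Psi$ are noisy versions of those in which all components address one opinion $z$, with different signed confidences. Behavior on these queries fixes behavior on all others. Since $\Psi(\alpha/t,tz)=t\Psi(\alpha,z)$, this is a function of $n+k-2$ variables, whereas a profile has $n(k-1)$.

The representation also determines the transfers. For a product, put $z=b+w\cdot\theta$ and $z_{-i}=z-w_i\theta_i$, and define
$$p_i=\frac1{w_i}\,\mathrm{KL}\big(\sigma(z)\,\|\,\sigma(z_{-i})\big)=\langle\theta_i,\sigma(z)\rangle-\frac{L(z)-L(z_{-i})}{w_i},\tag{3}$$
with $p_i=0$ when $w_i=0$.

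**Corollary 6 (One Account).** *Up to functions of $\theta_{-i}$, the transfers of every truthful rule are almost-everywhere limits of signed sums of (3), with the coefficients of Theorem 5.*

*Proof.* The utility associated with (3) has gradient $\nabla L(z)$ in $\theta_i$ and vanishes at $\theta_i=0$. By linearity, the utilities of $\Pi^{(R)}$ vanish there and have gradients $\Pi^{(R)}-u$. For almost every $\theta_{-i}$, these gradients are eventually bounded by one on each ball and converge almost everywhere to $f$. The utilities therefore converge locally uniformly to $U_i-U_i(0,\theta_{-i})$. ∎

The quantity $w_ip_i$ in (3) has three readings. It is the Clarke tax when entropy is added to welfare. It is the expected log-loss saved by including component $i$. It is also the convexity gap of the log-partition function. In this sense the auction, the scoring rule and the transformer share one account.

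### 5.2 Proof II: Approximate Truthfulness

Put $\ell=\sqrt{2\log k}$, so $\ell>1$. We begin with one component.

**Lemma 7 (One Component).** *Let $n=1$ and let $f$ be the field of an $\varepsilon$-truthful rule. There is a convex Lipschitz function whose gradient $g$ satisfies*
$$\|f-g\|^2\le6\sqrt{\ell\varepsilon},\qquad \sum_{m\ge M}\|g_m\|^2\le\frac{5\ell}{\sqrt M}\quad(M\ge1),$$
*where $g_m$ is the Hermite part of degree $m$.*

*Proof.* Let $U(x)=\sup_{x'}[\langle x,f(x')\rangle-p(x')]$ and $g=\nabla U$. Then $q=g+u$ is a lottery almost everywhere, and
$$U(x+h)\ge U(x)+\langle h,f(x)\rangle-r(x).$$
The same inequality holds for $g$ with $r=0$. Taking $h=\pm t\bar e_a$ gives, for each token $a$,
$$t\,|\Pi_a-q_a|\le r+\delta_a,\qquad \delta_a=U(x+t\bar e_a)+U(x-t\bar e_a)-2U(x)\ge0 .$$

Let $X=\max_ax_a\ge0$. Since $\mathbb E e^{\ell X}\le ke^{\ell^2/2}=e^{\ell^2}$, Jensen's inequality gives $\mathbb EX\le\ell$ and $\mathbb E e^{X/\ell}\le e$. A Gaussian change of variables gives
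$$\sum_a\mathbb E\delta_a=\int_0^te^{-s^2(1-1/k)/2}\;\mathbb E\sum_a2q_a\sinh(sx_a)\,ds\le\int_0^t2\,\mathbb E\sinh(sX)\,ds .$$
For $s\le1/\ell$ we have $\sinh(sX)\le s\ell\sinh(X/\ell)$. The right side is thus at most $2\ell t^2$ when $t\le1/\ell$, and
$$\mathbb E\max_a|\Pi_a-q_a|\le\varepsilon/t+2\ell t .$$
If $0<\ell\varepsilon\le1$, the choice $t=\sqrt{\varepsilon/\ell}$ gives the bound $3\sqrt{\ell\varepsilon}$. That bound is trivial if $\ell\varepsilon>1$, and follows from $t\downarrow0$ if $\varepsilon=0$. The first claim follows because $|f-g|^2\le2\max_a|\Pi_a-q_a|$.

For the second, let $g^\rho(x)=\mathbb E\,g(\rho x+\sqrt{1-\rho^2}Z)$. Its Jacobian is symmetric and positive semidefinite. Gaussian integration by parts bounds its operator norm by $\rho/\sqrt{1-\rho^2}$. It also gives $\mathbb E\operatorname{tr}Dg^\rho=\mathbb E\langle x,g^\rho\rangle\le\mathbb EX\le\ell$. Therefore
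$$\sum_mm\rho^{2m}\|g_m\|^2=\mathbb E\,|Dg^\rho|_{\mathrm{HS}}^2\le\frac{\ell\rho}{\sqrt{1-\rho^2}} .$$
Multiply by $2/\rho$ and integrate from $\sqrt{1-1/M}$ to $1$. This yields
$$(1-e^{-1})\sum_{m\ge M}\|g_m\|^2\le2\ell\arcsin M^{-1/2}\le\pi\ell M^{-1/2}.\qquad∎$$

**Theorem 8 (Stability).** *If $\Pi$ is $\varepsilon$-truthful, then*
$$\inf_{\Pi'\text{ signed mixture}}\mathbb E\,|\Pi-\Pi'|^2\le46\,n\,(\log k)^{5/12}\,\varepsilon^{1/6}.$$

*Proof.* Let $P_i$ be the orthogonal projection that symmetrizes slot $0$ together with block $i$ in every $T_{\mathbf m}$. It acts on the variable $\theta_i$ alone, and it fixes gradients of Lipschitz functions of that variable. Apply Lemma 7 for almost every fixed $\theta_{-i}$ and integrate, using concavity of the square root. We obtain
$$\|f-P_if\|^2\le6\sqrt{\ell\varepsilon},\qquad \sum_{\mathbf m:\,m_i\ge M}\|f_{\mathbf m}\|^2\le12\sqrt{\ell\varepsilon}+\frac{10\ell}{\sqrt M}.\tag{4}$$

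Fix $\mathbf m$ and write $T=T_{\mathbf m}$. Let $\tau_j$ exchange slots $0$ and $j$. The operator $\sum_j\tau_j$ has integer eigenvalues in every representation of the symmetric group (Flatto et al., 1985). The operator $\sum_j(1-\tau_j)$ is positive semidefinite, and its kernel consists of the symmetric tensors. Its other eigenvalues are therefore at least one. Since $\tau_j$ fixes $P_iT$ when $j$ is in block $i$,
$$|T-\operatorname{Sym}T|^2\le\sum_j\langle T,(1-\tau_j)T\rangle\le2\sum_im_i\,|T-P_iT|^2.\tag{5}$$

By Lemma 4, the infimum in the theorem is $\sum_{\mathbf m}|T_{\mathbf m}-\operatorname{Sym}T_{\mathbf m}|^2/\mathbf m!$. Use (5) when all $m_i<M$, and bound each remaining term by $\|f_{\mathbf m}\|^2$. By (4), the total is at most
$$n\big(24M\sqrt{\ell\varepsilon}+10\ell/\sqrt M\big).$$
For $0<\varepsilon\le\ell$, take $M=(\ell/\varepsilon)^{1/3}$. This gives $34n\ell^{5/6}\varepsilon^{1/6}$, which is within the stated bound. For $\varepsilon=0$ let $M\to\infty$, and for $\varepsilon>\ell$ use $\|f\|\le1$. ∎

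A rule far from the signed mixtures can therefore be profitably manipulated on average, whatever transfers accompany it. The theorem does not assert that the approximating mixture is itself truthful.

## 6. The Emergence of Negative Coefficients

One may hope to remove the signs by allowing more general building blocks. There are two classical families.

An *affine maximizer* chooses a lottery $q$ maximizing $\langle w\cdot\theta,q\rangle-\mathrm{cost}(q)$ over a fixed set of lotteries. Here $w\ge0$ is nonzero, and the set and the cost are arbitrary. A *duple* is a truthful rule whose range lies in a line segment. Let $\mathcal R$ be the closed convex hull of both families in $L^1(\gamma)$, and let $\mathcal T$ be the set of all truthful rules.

**Definition (Metric Order).** If $N(\mathcal F,\varepsilon)$ is the covering number of $\mathcal F$ in $L^1(\gamma)$, then
$$\operatorname{ord}\mathcal F=\limsup_{\varepsilon\downarrow0}\frac{\log\log N(\mathcal F,\varepsilon)}{\log(1/\varepsilon)} .$$

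For orientation, the uniformly bounded 1-Lipschitz functions of $q$ variables have order $q$.

**Theorem 9 (The Size of the Truthful Class).** *Let $n\ge2$ and $k\ge3$, and put $\kappa=n+k-2$.*

1. *$\operatorname{ord}\mathcal T=\kappa$. The same holds for the smooth truthful rules that choose every token with certainty at some profile.*
2. *$\operatorname{ord}\mathcal R\le\max(n,k-1)<\kappa$.*
3. *Every family of rules whose closed convex hull contains $\mathcal T$ has order at least $\kappa-1$.*

In particular, some smooth rules are truthful on the whole space and reach every token, yet lie at positive distance from all lotteries over affine maximizers and duples.

### 6.1 The Upper Bound in Part 1

Lemma 1 gives $\|f(\cdot+h)-f\|_{L^1(\gamma)}\le C|h|$ for every truthful field. Choose a real Schwartz kernel of integral one with Fourier support in the unit ball. Let $g$ be its convolution with $f$ at scale $\varepsilon$. Then $g\in\mathcal G$ and $\|f-g\|_{L^1(\gamma)}\le C\varepsilon$.

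By Bernstein's inequality, the $j$-th derivative of $g$ in any unit direction is at most $C\varepsilon^{-j}$. Take $r=C\sqrt{\log(1/\varepsilon)}$ so that $\gamma(|\theta|>r)\le\varepsilon$, and let $m=\lceil2er/\varepsilon\rceil$. On $|\theta|\le r$, the degree-$m$ Taylor polynomial of $g$ has error at most $C2^{-m}$, and it lies in $\mathcal P_m$.

It remains to cover a bounded set in $\mathcal P_m$, with the $L^1(\gamma)$ norm restricted to that ball. By the volume bound and Lemma 2,
$$\log N(\mathcal T,C\varepsilon)\le Cm^\kappa\log(1/\varepsilon)=\varepsilon^{-\kappa+o(1)}.$$

### 6.2 The Lower Bound in Part 1

We average affine maximizers over their weights and perturb their potentials at random. The perturbed potentials need not be convex. Cancellation across the weights restores truthfulness at every profile.

**Step 1: Coordinates.** Identify $H$ with $\mathbb R^d$. For $v\in\mathbb R^{n-1}$ put $w(v)=(1-\sum_jv_j,\,v)$. Then $w(v)\cdot\theta=x+Av$, where $x=\theta_1$ and the columns of $A$ are $\theta_{j+1}-\theta_1$.

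Fix a closed cube $W$ on which all $w_i(v)$ are positive. Fix a real $\beta\in C_c^\infty(\operatorname{int}W)$ equal to one on a cube of side $2\pi/h$, for some $h>0$. Let $Q$ be the set of profiles with $x\in[-\pi,\pi]^d$ and all entries of $A$ in $[-1,1]$. Fix a real $\chi\in C_c^\infty(H)$ equal to one near $\{x+Av:\theta\in Q,\ v\in W\}$.

Let $L_0$ be the convolution of $z\mapsto\max_az_a$ with a smooth compactly supported probability density that is positive near $\operatorname{supp}\chi$. Then $L_0$ is convex and $u+\nabla L_0$ is a lottery. Near $\operatorname{supp}\chi$ this lottery has positive entries. There $\nabla^2L_0$ is also positive definite, because each second directional derivative of the maximum charges every neighborhood of zero.

**Step 2: The rules.** For large $R$, let $\Gamma$ be the set of $\nu=(\mu,\xi)\in h\mathbb Z^{n-1}\times\mathbb Z^d$ with
$$|\mu|_\infty\le R/4,\qquad R\le\xi_1\le2R,\qquad |\xi_l|\le R/(2d)\quad(l\ge2).$$
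Its size is of order $R^\kappa$. For signs $s\in\{\pm1\}^\Gamma$ and $\eta>0$, define
$$G_s(v,z)=\eta\,\beta(v)\chi(z)\sum_{\nu\in\Gamma}s_\nu\cos(\mu\cdot v+\xi\cdot z),$$
$$f_s(\theta)=\frac1{|W|}\int_W\big[\nabla L_0(x+Av)+\nabla_zG_s(v,x+Av)\big]\,dv .$$
The Jacobian $D_if_s$ is the average of $w_i(v)[\nabla^2L_0+\nabla_z^2G_s]$, so it is symmetric. If all components report $t\bar e_a$ with $t$ large, then $u+f_s=e_a$.

**Step 3: Truthfulness everywhere.** These integrals run over the affine $(n-1)$-plane $P=\{(v,x+Av)\}$ in $\mathbb R^\kappa$. On it, $dv$ is surface measure times a constant $J_\theta\le1$.

If $P$ misses the support of $\beta\chi$, the perturbation vanishes. Otherwise $P$ contains a disc of fixed radius on which $v\in W$ and the positivity statements of Step 1 hold uniformly. The $L_0$ term then contributes at least $cJ_\theta$ to every probability and to the least eigenvalue of every $D_if_s$. It suffices to make the surface integrals of $\nabla_zG_s$ and $w_i\nabla_z^2G_s$ uniformly small.

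Each entry of such an integral has the form $\sum_\nu s_\nu a_\nu(P)$. Let $\nu_P$ be the projection of $\nu$ on the direction space of $P$, and let $j\in\{1,2\}$ be the number of derivatives. Integration by parts along $P$ gives, uniformly in $P$,
$$|a_\nu(P)|\le C\eta R^j(1+|\nu_P|)^{-\kappa}.$$
The plane has codimension $d$. Comparing the lattice sum with an integral therefore gives $\sum_\nu a_\nu(P)^2\le C\eta^2R^{2j+d}$.

Parametrize the relevant planes by a point of the support and an orthonormal frame. This parameter set is compact, and the integrals are $C\eta R^{\kappa+3}$-Lipschitz on it. Apply Hoeffding's inequality on a net of mesh $R^{-\kappa-3}$, which has $R^{O(1)}$ points. For at least half of the sign vectors, all the integrals over all planes are at most
$$C\eta R^{j+d/2}\sqrt{\log R}.$$
Call these vectors good, and set $\eta=c_0R^{-2-d/2}(\log R)^{-1/2}$ with $c_0$ small. By Lemma 1, each good vector gives a truthful rule. The case $j=1$ also gives
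$$\sup|f_s-f_{s'}|\le C/R\qquad\text{for good }s,s'.\tag{6}$$

**Step 4: Separation.** Put $\zeta=s-s'$. On $Q$ the cutoff $\chi$ equals one, so
$$f_s-f_{s'}=-\frac\eta{|W|}\sum_\xi\xi\,\operatorname{Im}\!\big(e^{\mathrm i\xi\cdot x}\,b_\xi(A^\top\xi)\big),\qquad b_\xi(y)=\int\beta(v)\sum_\mu\zeta_{\mu,\xi}\,e^{\mathrm i(\mu+y)\cdot v}\,dv .$$
Different $\xi$ are orthogonal in $x$, since all have $\xi_1>0$.

By Plancherel's theorem, and because $\beta=1$ on a period cell, $\int|b_\xi|^2\ge c\sum_\mu\zeta_{\mu,\xi}^2$. Outside the cube $|y|_\infty\le R/2$ we have $|\mu+y|_\infty\ge R/4$. By Cauchy–Schwarz and the rapid decay of $\hat\beta$, that region contributes only $o(1)\sum_\mu\zeta_{\mu,\xi}^2$.

As the first row of $A$ varies with the other rows fixed, $A^\top\xi$ covers this cube with Jacobian at most $(2R)^{n-1}$. Hence
$$\int_Q|f_s-f_{s'}|^2\ge c\,\eta^2R^{2-(n-1)}\,|s-s'|^2 .$$

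Greedy selection yields $e^{c|\Gamma|}$ good vectors that pairwise differ in at least a quarter of their signs. For each pair, the integral is at least $c/(R^2\log R)$. By (6), their distance in $L^1(\gamma)$ is at least $c/(R\log R)$. The order is therefore at least $\kappa$.

### 6.3 Proof of Parts 2 and 3

We use Maurey's lemma (Pisier, 1981). Let $1<p\le2$ have conjugate exponent $p'$, and let $F$ be a finite set of functions of $L^p(\gamma)$ norm at most $B$. Then every point of $\operatorname{conv}F$ is within $CBN^{-1/p'}$, in $L^p$ and hence in $L^1$, of an average of $N$ members of $F$. There are at most $|F|^N$ such averages.

*Part 2.* Let $q=\max(n,d)$ and $p=q/(q-1)$. An affine maximizer is almost everywhere a function of $w\cdot\theta$, since its field is a subgradient of a convex function of that vector.

A duple has the form $\Pi_0+\xi F$ with $F$ scalar. Symmetry of $\xi\otimes\nabla_iF$ forces $\nabla_iF$ to be parallel to $\xi$. A duple is thus almost everywhere a function of the $n$ numbers $\langle\xi,\theta_i\rangle$.

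In both cases, each token probability equals $g(\Lambda\theta)$, where $\Lambda:H^n\to\mathbb R^q$ has orthonormal rows. By Lemma 1, $g$ has variation at most $C$ on unit cubes.

Restrict $g$ to $[-r,r]^q$ with integer $r=O(\sqrt{\log(1/\varepsilon)})$, at cost $\varepsilon$. Let $E_j$ average over dyadic cubes of side $2^{-j}$. The Poincaré inequality gives $\|g-E_jg\|_{L^1([-r,r]^q)}\le Cr^q2^{-j}$. Choose $J=O(\log(1/\varepsilon))$ so that this is at most $\varepsilon$ at level $J$.

Telescoping writes $(E_Jg)\circ\Lambda$ as a linear combination of the atoms
$$2^{j(q-1)}\,\mathbf 1_I(\Lambda\theta),\qquad I\subset[-r,r]^q\text{ dyadic of side }2^{-j},\quad j\le J.$$
The absolute coefficients sum to at most $B=Cr^qJ$. Every atom has $L^p(\gamma)$ norm at most one.

Moving $\Lambda$ by $\delta$ changes $\mathbf 1_I(\Lambda\theta)$ with probability at most $C\sqrt\delta$. Indeed, a change requires either a displacement above $\sqrt\delta$ or a point within $\sqrt\delta$ of a face of $I$. The atoms therefore have an $(\varepsilon/B)$-net in $L^1(\gamma)$ of size $\varepsilon^{-O(1)}$.

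Every token probability of a rule in $\mathcal R$ is now within $C\varepsilon$ of $B$ times the symmetric convex hull of this net. Maurey's lemma with $N=\lceil(B/\varepsilon)^q\rceil$ gives $\log N(\mathcal R,C\varepsilon)\le\varepsilon^{-q+o(1)}$.

*Part 3.* Suppose $\operatorname{ord}\mathcal F<s$ with $1<s<\kappa-1$, and set $p=1+1/s$. Constants may now depend on $\mathcal F$ and $s$. Take $2^{-j}$-nets of $\mathcal F$ for $j\le J=\lceil\log_2(1/\varepsilon)\rceil$.

Each member of $\mathcal F$ is within $\varepsilon$ of a sum of increments between successive nets. The increments at level $j$ form a set $F_j$ with $\log|F_j|\le C2^{js}$. They are uniformly bounded and have $L^1$ norm at most $C2^{-j}$, hence $L^p$ norm at most $C2^{-j/p}$.

To approximate $\operatorname{conv}F_j$ within $\varepsilon/J$, Maurey's lemma needs at most $1+C(J/\varepsilon)^{s+1}2^{-js}$ terms. Summing the logarithms of the counts over $j$ gives $\operatorname{ord}\overline{\operatorname{conv}}\,\mathcal F\le s+1<\kappa$. So this hull cannot contain $\mathcal T$. ∎

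## 7. The Impossibility Theorem

### 7.1 The Rules That Conserve

Two kinds of truthful rule clearly conserve.

A *product with a sink* has $w_i=0$ for some $i$. The other components pay (3), and component $i$ receives the total, which its report cannot affect.

A *posted-price vote* fixes lotteries $q_0,q_1$ and prices with $\sum_it_i=0$. If $\langle\theta_i,q_1-q_0\rangle>t_i$ for every $i$, it chooses $q_1$ and charges those prices. Otherwise it chooses $q_0$ and charges nothing.

Let $\mathcal C$ be the closed linear span in $L^2(\gamma)$ of the fields of these two kinds.

**Theorem 10 (Classification under Conservation).** *A truthful rule has truthful transfers that sum to zero almost everywhere if and only if its field lies in $\mathcal C$.*

*Proof.* **Step 1: The balance equation.** Put $S=\sum_i\theta_i$. Normalize each $U_i$ to have Gaussian mean zero in $\theta_i$. It is then an average of line integrals of $f$, so it is measurable and locally bounded.

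By Lemma 1, balance is possible exactly when $B=\langle S,f\rangle-\sum_iU_i$ equals some $\sum_ih_i(\theta_{-i})$ almost everywhere. This holds exactly when the alternating sum of $B$ over the $2^n$ hybrids of two profiles vanishes for almost every pair. By mollification, that is equivalent to $D_1\cdots D_nB=0$.

In this derivative, the terms in which $S$ is differentiated cancel those from the $U_i$. What remains is
$$\big\langle S,\ \partial_{1l_1}\cdots\partial_{nl_n}f\big\rangle=0\qquad\text{for all }l_1,\dots,l_n.\tag{7}$$
This condition is linear and closed, and the generators of $\mathcal C$ satisfy it. That proves sufficiency.

For necessity, let $f\in\mathcal G$ be bounded and satisfy (7). We allow complex coefficients and take real parts at the end.

**Step 2: Low frequencies.** Write $\theta_i=x+y_i$, where $x=S/n$ and $y\in Y=\{y:\sum_iy_i=0\}$. Convolution in $y$ preserves (7) and membership in $\mathcal G$.

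Fix an even real $\phi\in C_c^\infty(Y)$ equal to one near zero. Let $f_\rho$ be $f$ with Fourier multiplier $\phi(\rho\omega)$ in $y$. These fields are uniformly bounded, and $f_\rho\to f$ weakly in $L^2(\gamma)$ as $\rho\to0$.

As $\rho\to\infty$, their derivatives in $y$ tend uniformly to zero. A subsequence thus converges weakly to $\nabla G(S)$ for some Lipschitz $G$. By (7), all derivatives of order $n$ of $\langle S,\nabla G\rangle-nG$ vanish. This function is a polynomial of at most linear growth, so it is affine.

Since $n\ge2$, subtracting a suitable affine function from $G$ makes it positively homogeneous of degree $n$. A Lipschitz function of that kind is zero. The limit field is therefore constant, and constants belong to $\mathcal C$.

The space $\mathcal C$ is weakly closed. By a partition of unity, it remains to treat a field $g$ obtained from $f$ by a smooth multiplier with small compact support in $Y\setminus\{0\}$.

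**Step 3: Reduction to one direction.** Let $\tilde g(x,\omega)$ be the Fourier transform of $g$ in $y$. The gradient in $\theta_i$ becomes $\frac1n\nabla_x+\mathrm i\omega_i$. Symmetry of $D_ig$ says that the wedge product of this operator with $\tilde g$ is zero. Summing over $i$, and using $\sum_i\omega_i=0$, we get
$$\nabla_x\wedge\tilde g=0,\qquad\text{and then}\qquad\omega_i\wedge\tilde g=0\quad\text{for all }i.$$

After relabeling, $\omega_1\ne0$ on the support. Put $\xi=\omega_1/|\omega_1|$ and write $\omega_i=\lambda_i\xi+\omega_i^\perp$. The equations say that $\tilde g=\xi F$ for a scalar distribution $F$, that $\omega_i^\perp F=0$, and that $\nabla_xF$ is parallel to $\xi$.

In a smooth frame of $\xi^\perp$, the entries of $\omega_2^\perp,\dots,\omega_{n-1}^\perp$ are transverse coordinates for the manifold $\Sigma$ on which they vanish. So $F$ is carried by $\Sigma$ without transverse derivatives, and it depends on $x$ only through $t=\langle\xi,x\rangle$. We regard it as a distribution on $\mathbb R\times\Sigma$. Equation (7) becomes
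$$t\,K_\omega F=0,\qquad K_\omega=\prod_i\Big(\frac1n\partial_t+\mathrm i\lambda_i\Big).$$
Hence $K_\omega F=\delta(t)\otimes c_n(\omega)$ for a compactly supported distribution $c_n$.

Let $E_0,\dots,E_{n-1}$ solve $K_\omega E=0$ with the standard initial data at $t=0$. Put $E_n=n^n\mathbf 1[t>0]E_{n-1}$, so that $K_\omega E_n=\delta$. The difference $F-c_nE_n$ solves the homogeneous equation. Writing that equation as a first-order system and multiplying by the inverse fundamental matrix gives
$$F=\sum_{j=0}^nc_j(\omega)E_j(t,\omega),$$
with compactly supported distributions $c_j$ on $\Sigma$.

By Fourier inversion, $g$ is, up to a constant factor, the sum of the pairings of $c_j$ with
$$\omega\longmapsto\Phi_{j,\omega}(\theta)=\xi\,E_j(\langle\xi,x\rangle,\omega)\,e^{\mathrm i\langle\omega,\theta\rangle}.$$
These maps are smooth into $L^2(\gamma)$, because their derivatives in $\omega$ grow at most exponentially in $\theta$. A vector orthogonal to all $\Phi_{j,\omega}$ is therefore orthogonal to $g$. It suffices to show that $\Phi_{j,\omega}\in\mathcal C$.

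**Step 4: Votes and sinks.** Put $v_i=\langle\xi,\theta_i\rangle$. Then $\Phi_{j,\omega}=\xi V(v)$ with $V$ continuous. The mixed derivative $\partial_1\cdots\partial_nV$ is a measure $\nu$ with bounded density on the hyperplane $\sum_iv_i=0$, and it is zero if $j<n$. Consequently
$$V(v)=\int\prod_i\big(\mathbf 1[v_i>t_i]-\mathbf 1[0>t_i]\big)\,d\nu(t)+\sum_ih_i(v_{-i}),$$
where the $h_i$ are continuous and grow at most exponentially.

Each field $\xi h_i(v_{-i})$ has symmetric Jacobians and ignores component $i$. Lemma 4 for $n-1$ components places it in $\mathcal C$.

Expanding the integrand gives further terms of that kind, together with $\xi\prod_i\mathbf 1[v_i>t_i]$. The latter is $k$ times the field of the vote with $q_0=u$, $q_1=u+\xi/k$ and prices $t_i/k$. The integrand has $L^2(\gamma)$ norm at most $e^{-|t|^2/4}$, so the integral converges in $\mathcal C$. ∎

### 7.2 Conservation against Responsiveness

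A sink cannot affect the answer, and a voter can block a change but cannot force it alone. No combination of these devices lets every component both affirm and veto.

**Theorem 11 (Impossibility without Optimality).** *If a truthful conserving rule is $\delta$-responsive for some token, then $\delta\ge2^{-n}$.*

*Proof.* Restrict the reports to $\theta_i=v_i\bar e_a$ and let $F(v)=\Pi_a$. Truthfulness makes $F$ nondecreasing in each coordinate, hence measurable. Step 1 above applies to this one-dimensional domain and gives
$$\Big(\sum_iv_i\Big)\,\partial_1\cdots\partial_nF=0 .$$

The alternating sum of $1-F$ thus vanishes on almost every box $[v,v']$ with $\sum_iv_i>0$. It follows that $1-F(v)$ is at most the sum of $1-F$ over the $2^{n-1}$ vertices with an odd number of raised coordinates. Let $v'\to\infty$ and use monotonicity and responsiveness. We obtain $F\ge1-2^{n-1}\delta$ almost everywhere on $\sum_iv_i>0$. In the same way, $F\le2^{n-1}\delta$ almost everywhere on $\sum_iv_i<0$.

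Write $v=s\mathbf 1+y$ with $\sum_iy_i=0$. Let $A(s)$ be the average of $F$ against a smooth compactly supported probability density in $y$. The equation shows that $A^{(n)}$ is a multiple of the Dirac mass at zero, plus derivatives of order less than $n$ of bounded functions.

Integrate $n$ times. Since $n\ge2$, $A$ agrees almost everywhere with a continuous function. Continuity at zero gives $1-2^{n-1}\delta\le2^{n-1}\delta$. ∎

The transformer's rule has $\delta=0$, as does every mixture of products with strictly positive weights. No truthful account balances for any of them.

## 8. Discussion and Speculations

### 8.1 What an Architecture Can Change

A designer who wants truthful components loses no generality, in the limit, by using a bank of softmax layers with constant signed coefficients. Any gating that is truthful can be approximated in this way. Once the bank is fixed, nonnegativity and monotonicity are convex constraints on the coefficients. Theorem 9 shows that requiring positive coefficients does lose generality.

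### 8.2 Limits and Open Questions

We do not claim that trained attention heads behave strategically. Theorem 8 offers a way to test the hypothesis, since the symmetry of Hermite tensors can be measured without knowing any transfers. The simplest identity involving two components is
$$\mathbb E\big[\Pi_c(\theta)\,(\theta_{1a}\theta_{2b}-\theta_{1b}\theta_{2a})\big]=0\qquad\text{for all tokens }a,b,c.$$

Corollary 6 unifies the accounts that truthfulness permits. It does not recover the particular realized-loss entries stipulated by Karpowicz (2025).

We do not claim that the exponent $1/6$ or the constant $2^{-n}$ is optimal. We also leave open how close a nearly truthful rule must be to an exactly truthful one.

## 9. Summary

The incentives of different components act on one shared output, and together they force a symmetry that fixes the form of the rule. Every truthful rule is a limit of signed mixtures of products of experts, and this conclusion is stable under small regret. The class has metric order $n+k-2$, which is too large for lotteries over the classical mechanisms. Requiring a balanced account leaves exactly the rules generated by sinks and posted-price votes. None of those lets every component decide a token with certainty.

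## References

R. Allen and J. Rehbeck. Identification of random coefficient latent utility models. arXiv:2003.00276, 2020.

A. Archer and R. Kleinberg. Characterizing truthful mechanisms with convex type spaces. *SIGecom Exchanges*, 7(3), 2008.

J. C. Carbajal, A. McLennan, and R. Tourky. Truthful implementation and preference aggregation in restricted domains. *Journal of Economic Theory*, 148, 2013.

B. Carl, I. Kyrezi, and A. Pajor. Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60, 1999.

S. Dobzinski and S. Dughmi. On the power of randomization in algorithmic mechanism design. In *FOCS*, 2009.

P. Dütting, Z. Feng, H. Narasimhan, D. Parkes, and S. Ravindranath. Optimal auctions through deep learning. In *ICML*, 2019.

L. Flatto, A. Odlyzko, and D. Wales. Random shuffles and group representations. *Annals of Probability*, 13, 1985.

E. Friedgut, G. Kalai, N. Keller, and N. Nisan. A quantitative version of the Gibbard–Satterthwaite theorem for three alternatives. *SIAM Journal on Computing*, 40, 2011.

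A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45, 1977.

J. Green and J.-J. Laffont. *Incentives in Public Decision-Making*. North-Holland, 1979.

M. Guo. Asymptotically optimal public project redistribution without bounded precision: A complex-analytic proof. arXiv:2610.10995, 2026.

K. Hagerty and W. Rogerson. Robust trading mechanisms. *Journal of Economic Theory*, 42, 1987.

G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14, 2002.

Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In *FOCS*, 2012.

F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Mathematical Journal*, 4, 1938.

M. P. Karpowicz. On the fundamental impossibility of hallucination control in large language models. arXiv preprint, 2025.

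A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. In *FOCS*, 2008.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

J.-J. Laffont and E. Maskin. A differential approach to dominant strategy mechanisms. *Econometrica*, 48, 1980.

M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques*, 118, 1994.

E. Mossel and M. Rácz. A quantitative Gibbard–Satterthwaite theorem without neutrality. *Combinatorica*, 35, 2015.

S. Nath and T. Sandholm. Efficiency and budget balance in general quasi-linear domains. *Games and Economic Behavior*, 113, 2019.

I. Nehama. Almost quasi-linear utilities in disguise: Positive-representation. An extension of Roberts' theorem. arXiv:1910.12131, 2019.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

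G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

A. V. Pogorelov. *Hilbert's Fourth Problem*. Winston and Wiley, 1979.

K. Roberts. The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*. North-Holland, 1979.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16, 1987.

F. Sandomirskiy et al. A separability foundation for random coefficients logit. arXiv:2312.04827, first version 2023.
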